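# Statistical Decidability of Causal Order using a Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a causal discovery method promise, at every sample size, that what it reports is true with probability $1-\alpha$? If the method may remain silent but must eventually answer, this property is called *statistical decidability*. It is known to hold for linear non-Gaussian models. We settle the question for nonlinear additive noise models with unrestricted mechanisms. If the noise may be arbitrarily small, no valid test has power against any causal order. Given any lower bound on the spread of the noise, we determine exactly which orders can be refuted at a given density, and we attain the optimal error exponent. Our main theorem shows that such a *noise floor* suffices to certify every ancestor relation in every nonlinear Gaussian model, and in models with generic noise. The error guarantee needs no smoothness, no minimal effect size and no faithfulness, and it holds under arbitrary hidden confounding. We also show that identifiability alone is not enough: smooth models with logistic or Student noise admit no certificate when the floor is small.

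## 1 Introduction

A causal conclusion drawn from observational data is much more useful if it comes with a bound on the probability that it is wrong.

For methods based on conditional independence, such bounds are hard to obtain. Faithfulness does not give uniform consistency [Robins et al., 2003], and a consistent method can be forced to reverse an arrow repeatedly as the sample grows [Kelly and Mayo-Wilson, 2010]. Even the basic step is problematic: a test of conditional independence that is valid for all densities has no power beyond its level [Shah and Peters, 2020].

*Additive noise models* (ANMs) use a different source of information. For two variables they postulate
$$Y=f(X)+N,\qquad N\perp\!\!\!\perp X,$$
and typically no such model exists in the reverse direction [Shimizu et al., 2006, Hoyer et al., 2009]. This extends to graphs [Peters et al., 2011, 2014], and consistent estimators are known [Kpotufe et al., 2014, Bühlmann et al., 2014]. Consistency, however, says nothing about the sample at hand. Genin and Mayo-Wilson [2020] proved more for *linear* non-Gaussian models: a method that may suspend judgement can be consistent and still keep its error probability below $\alpha$ at every sample size. We know of no corresponding result, positive or negative, for unrestricted nonlinear mechanisms.

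The difficulty is that a rapidly varying function looks like randomness on a finite sample. We show that exactly one feature of an ANM survives this effect. Each variable contains an additive term that is independent of its predecessors and of the rest of the variable. We call this term *private noise*. An order can be refuted if and only if it requires private noise that the distribution does not have. Our main result is that in large classes of ANMs, including all nonlinear Gaussian ones, every wrong order contains a variable with no private noise at all. Any noise floor, however small, then makes the order decidable.

What if the data do not come from an ANM? The error guarantee uses only the presence of private noise. It therefore also covers hidden common causes and further noise that enters non-additively. In such cases the method may stay silent, but its probability of ever reporting a false relation remains at most $\alpha$.

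Section 2 states the results and examines their assumptions. Section 3 proves the theorems. Section 4 describes the procedure as an algorithm, and Section 5 applies the results to examples.

## 2 Decidability Results

Let $X=(X_i)_{i\in\mathbf V}$, $\mathbf V=\{1,\dots,d\}$, be real random variables, and fix $\alpha\in(0,1)$.

**Problem** *From i.i.d. observations of $X$, report statements "$i$ is an ancestor of $j$" so that the probability of ever reporting a false one is at most $\alpha$, and every true one is eventually reported.*

Section 2.1 fixes terminology and Section 2.2 reviews the linear case. Our solution is in Section 2.3, and Section 2.4 shows what happens when its assumptions are dropped.

### 2.1 Orders and Noise Classes

**Definition 1**

- An *order* is a permutation $\pi$ of $\mathbf V$. We write $S_k=\{\pi(1),\dots,\pi(k)\}$. An order is *causal* for an acyclic model if every variable comes after its ancestors. Thus $i$ is an ancestor of $j$ if and only if $i$ precedes $j$ in every causal order.
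- An *ANM* is an acyclic system $X_i=f_i(X_{\mathbf{PA}_i})+N_i$ with Borel functions $f_i$ and jointly independent $N_i$.
- A *noise class* $\mathcal N$ is a nonempty, weakly closed set of laws on $\mathbb R$ such that $\nu*\mu\in\mathcal N$ for every $\nu\in\mathcal N$ and every law $\mu$. It has a *floor* if it contains no point mass.
- $\mathcal M_\pi$ is the set of laws induced by ANMs that have $\pi$ as a causal order and all noise laws in $\mathcal N$.
- A function $\psi_n:(\mathbb R^d)^n\to[0,1]$, the probability of rejecting, is a *valid test of $\pi$* if $\mathbb E_R\psi_n\le\alpha$ for all $R\in\mathcal M_\pi$.

The only noise class without a floor is the set of all laws. Examples with a floor are the laws with density at most $M$, the laws $N(0,\sigma^2)*\mu$ for a fixed $\sigma>0$, and
$$\mathcal N_\delta=\{\nu:\ \nu(J)\le1-\delta\text{ for every open interval $J$ of length }\delta\},\qquad 0<\delta<1 .$$
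Every class with a floor lies in some $\mathcal N_\delta$. Otherwise, translates of its members would converge to a point mass.

**Notation:** $P_S$ is the marginal of $P$ on the coordinates in $S$, and $\hat P_n$ is the empirical law. Densities are Lebesgue densities. TV and KL denote total variation distance and Kullback–Leibler divergence. Gaussian laws have positive variance. If $\mu=\nu*\nu'$, then $\nu$ is a *component* of $\mu$. A law is *indecomposable* if in every such factorization one factor is a point mass.

### 2.2 Decidability for Linear Models

A question is *statistically decidable* on a model class if, for every $\alpha$, there is a procedure with two properties under every model in the class. It gives a wrong answer with probability at most $\alpha$ at each sample size, and it gives the right answer with probability tending to one. The procedure may abstain. (Genin and Mayo-Wilson also require a continuity property of the procedure, which we do not impose.)

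Genin and Mayo-Wilson [2020] show that edge orientation is decidable in linear non-Gaussian models. With hidden confounders this fails [Genin, 2021]. Genin and Mayo-Wilson [2024] study the confounded linear case when the noise has no Gaussian components. Wang et al. [2023] construct confidence sets for causal orders by testing regression residuals.

These results leave two gaps. (1) The decidability results assume linear mechanisms. (2) The coverage of the residual-based sets is asymptotic and depends on how well the mechanisms can be approximated, which the user usually does not know.

### 2.3 Decidability using a Noise Floor

**Definition 2 (Private Noise)** *Let $P$ be a law on $\mathbb R^S$ and let $i\in S$. A law $\nu$ is a* private noise of $i$ in $P$ *if $P$ can be realized as*
$$X_i=G+N',\qquad N'\sim\nu,\qquad N'\perp\!\!\!\perp(G,X_{S\setminus\{i\}}).$$
*Let $\mathcal K_{S,i}$ be the set of laws in which $i$ has a private noise belonging to $\mathcal N$, and put*
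$$\mathcal K_\pi=\{P:\ P_{S_k}\in\mathcal K_{S_k,\pi(k)}\text{ for }k=1,\dots,d\}.$$

Unlike in an ANM, $G$ need not be a function of the other variables. Clearly $\mathcal M_\pi\subseteq\mathcal K_\pi$. A private noise of $i$ remains private in every marginal that contains $i$.

Let $\rho$ be the maximum mean discrepancy for the kernel $e^{-\|x-y\|^2/2}$ [Gretton et al., 2012]. It metrizes weak convergence of probability laws [Simon-Gabriel et al., 2023]. Our confidence set is
$$C_n=\Big\{\pi:\ \rho\big((\hat P_n)_{S_k},\mathcal K_{S_k,\pi(k)}\big)\le r_n\text{ for all }k\Big\},\qquad r_n=\frac{1+\sqrt{\log(2^dn(n+1)/\alpha)}}{\sqrt n}.\tag{1}$$
We *report* that $i$ is an ancestor of $j$ if $C_n\neq\emptyset$ and $i$ precedes $j$ in every order of $C_n$.

The first theorem says that private noise is all that can be tested, and that (1) tests it at the best exponential rate.

**Theorem 1** *Let $\mathcal N$ be a noise class, $\pi$ an order, and $P$ a law with a density.*

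*(i) If $P\in\mathcal K_\pi$, then $\mathbb E_P\psi_n\le\alpha$ for every $n$ and every valid test $\psi_n$ of $\pi$.*

*(ii) If $P\notin\mathcal K_\pi$, then $I:=\inf_{Q\in\mathcal K_\pi}\mathrm{KL}(Q\|P)\in(0,\infty]$. The test $1\{\pi\notin C_n\}$ is valid and*
$$\lim_n\tfrac1n\log\mathbb P(\pi\in C_n)=-I .$$
*Every sequence of valid tests satisfies $\liminf_n\frac1n\log\mathbb E_P(1-\psi_n)\ge-I$.*

It remains to find out when an ANM lies outside $\mathcal K_\pi$ for every wrong $\pi$. Identifiability theorems do not answer this, because they only exclude the much smaller set $\mathcal M_\pi$. We begin with two variables.

**Definition 3 (Rigid Triple)** *Let $\varphi$ be Borel, let $X\sim\mu$ and $N\sim\lambda$ be independent, and put $Y=\varphi(X)+N$. The triple $(\varphi,\mu,\lambda)$ is* rigid *if every private noise of $X$ in the law of $(X,Y)$ is a point mass.*

Below, "affine" and "constant" are meant $\mu$-almost everywhere. A law is *light-tailed* if its mass outside $[-x,x]$ is at most $C\exp(-cx^\gamma)$ for some $C,c>0$ and $\gamma>1$. This includes all sub-Gaussian laws.

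We say that $\varphi$ *localizes* $X$ if for every $\varepsilon>0$ there are a Borel set $B$ and an interval $J$ of length $\varepsilon$ with
$$0<\mathbb P(\varphi(X)\in B)=\mathbb P(\varphi(X)\in B,\ X\in J).$$
Strictly monotone functions have this property. So does a continuous function with a unique maximizer on a compact support.

**Lemma 1**

*(i) If $\mu$ is Gaussian and $\varphi$ is not affine, the triple is rigid for every $\lambda$.*

*(ii) If $\mu$ is indecomposable and $\varphi$ is not constant, the triple is rigid for every $\lambda$.*

*(iii) Let $\mu$ and $\lambda$ be light-tailed and let $\varphi$ localize $X$. The triple fails to be rigid if and only if $\varphi$ is affine and both $\mu$ and $\lambda$ have Gaussian components.*

To pass to $d$ variables we condition on non-descendants, a technique due to Peters et al. [2011].

**Definition 4 (Rigid ANM)** *For an edge $i\to j$, put $W=(\mathbf{PA}_i\cup\mathbf{PA}_j)\setminus\{i\}$. For a value $w$ of $X_W$, put*
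$$\varphi_w(x)=f_j\big(f_i(w)+x,\ w\big),$$
*where the first argument of $f_j$ is $x_i$ and unused coordinates of $w$ are ignored. The ANM is* rigid *if the following holds for every edge $i\to j$ that is the only directed path from $i$ to $j$: the set of $w$ for which $(\varphi_w,P^{N_i},P^{N_j})$ is rigid is not contained in a $P_W$-null set.*

**Example 1**

- Let the noise be Gaussian and the mechanisms continuous. Suppose each $f_j$ is non-affine in each parent for at least one value of the other parents. This then holds on an open set, so the ANM is rigid by (i). This covers the nonlinear Gaussian models of Peters et al. [2014] and Bühlmann et al. [2014].
- Let the noise be indecomposable. By (ii), it suffices that each $\varphi_w$ is non-constant with positive probability. Such noise is generic: among the laws with a density, the indecomposable ones form a dense $G_\delta$ set in total variation [Parthasarathy et al., 1962].
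- Let the noise be bounded and the mechanisms strictly monotone in each parent. The ANM is rigid by (iii).

The error guarantee holds on a far larger class than the ANMs.

**Assumption 1 (Noise Floor)** *The data come from an acyclic structural equation model with independent noise variables and possibly with hidden variables. Each observed variable satisfies $X_i=g_i(\mathbf{PA}_i)+N_i$, where $g_i$ is Borel, the parents may be hidden, and $P^{N_i}\in\mathcal N$. The equations of the hidden variables are arbitrary.*

Our main result solves the problem stated above.

**Theorem 2** *Let $\mathcal N$ have a floor.*

*(i) Under Assumption 1, with probability at least $1-\alpha$ the following holds for all $n$ simultaneously: $C_n$ contains every causal order, and every reported statement is true.*

*(ii) If the data come from a rigid ANM with noise laws in $\mathcal N$, then almost surely, for all large $n$, $C_n$ is exactly the set of causal orders and the report is exactly the ancestor relation.*

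**Corollary 1** *Fix a noise class with a floor. On the rigid ANMs with noise in this class in which one of $i,j$ is an ancestor of the other, the causal direction between $i$ and $j$ is statistically decidable.*

### 2.4 Discussion of the Assumptions

**The floor.** It cannot be dropped, even if validity is only required for rigid models with polynomial mechanisms.

**Proposition 1** *Suppose $\mathbb E_R\psi_n\le\alpha$ for all rigid ANMs $R$ on the complete graph with order $\pi$, polynomial mechanisms and noise densities. Then $\mathbb E_P\psi_n\le\alpha$ for every law $P$ with a density.*

**Rigidity and the size of the floor.** With smooth noise whose tails are exponential or heavier, every variable can have private noise. In rigid models, a very small floor can be expensive for every method.

**Proposition 2** *Let $\mathcal N=\mathcal N_\delta$.*

*(i) Let $P$ come from an ANM whose mechanisms are $C^2$ with bounded first and second derivatives. Suppose its noise densities $q$ are positive and $C^2$ with $|q'|+|q''|\le Kq$, as for logistic or Student noise. For all small $\delta$, $P\in\mathcal K_\pi$ for every $\pi$. Hence no valid test of any order has power above $\alpha$.*

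*(ii) Let $X_1=N_1$ and $X_2=f(X_1)+N_2$, with Gaussian noise and polynomial $f$. For every $m\ge1$ there is a constant $K_m$ such that, for all small $\delta$, every valid test of the order $(2,1)$ has power at most $\alpha+K_mn\delta^{2m}$.*

**Restricting the mechanisms instead.** A bound on the complexity of the mechanisms can replace both the floor and rigidity. Let $\mathcal F$ be a class of Borel functions that is closed under adding constants, permuting arguments and adding unused arguments.

Call $\mathcal F$ *tame* if every sequence in $\mathcal F$ on $\mathbb R^k$ has a subsequence $(f_m)$ with a Borel limit $f:\mathbb R^k\to[-\infty,\infty]$ in the following sense: for Lebesgue-almost every $z$, $z_m\to z$ implies $f_m(z_m)\to f(z)$. The appendix verifies this for

- the functions that are monotone in each argument;
- the functions with a given modulus of continuity;
- piecewise polynomials of bounded complexity, which include ReLU networks of a given size with unbounded weights.

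Define $C_n^{\mathcal F}$ as in (1), with $\mathcal K_{S,i}$ replaced by the set of laws under which $X_i-f(X_{S\setminus\{i\}})\perp\!\!\!\perp X_{S\setminus\{i\}}$ for some $f\in\mathcal F$. For $S=\{i\}$ this is the set of all laws.

**Theorem 3** *Let $\mathcal F$ be tame, and let $P$ come from an ANM with mechanisms in $\mathcal F$ and arbitrary noise.*

*(i) $C_n^{\mathcal F}$ contains every causal order for all $n$ with probability at least $1-\alpha$, and for all large $n$ almost surely.*

*(ii) If $P$ has a density, then almost surely, for all large $n$, every $\pi\in C_n^{\mathcal F}$ is a causal order of an ANM that induces $P$ and whose mechanisms are $P$-almost sure limits of functions in $\mathcal F$.*

For tame classes, then, identifiability among these limit models implies decidability. Limits of affine functions are affine, so this includes the unconfounded linear non-Gaussian models with noise densities.

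## 3 Proof

We need three further lemmas. All lemmas and propositions are proved in the appendix.

**Lemma 2** *Let $N_m\perp\!\!\!\perp(Z_m,G_m)$, let $N_m$ have median $0$, and let $(Z_m,G_m+N_m)$ converge in law. Then $(N_m)$ and $(Z_m,G_m)$ are tight. Consequently $\mathcal K_{S,i}$ and $\mathcal K_\pi$ are weakly closed.*

**Lemma 3** *Let $Q$ have a density. For $k\ge2$, let $\nu_k$ be a private noise of $\pi(k)$ in $Q_{S_k}$. Then every test satisfies $\mathbb E_Q\psi_n\le\sup_R\mathbb E_R\psi_n$, where $R$ ranges over the ANMs with order $\pi$ and noise laws $Q_{\{\pi(1)\}},\nu_2,\dots,\nu_d$.*

**Lemma 4** *For any law $P$, the event*
$$A_n=\{\rho((\hat P_n)_S,P_S)\le r_n\text{ for all nonempty }S\subseteq\mathbf V\}$$
*fails with probability at most $\alpha/(n(n+1))$. Hence all $A_n$ hold with probability at least $1-\alpha$, and almost surely all but finitely many hold.*

Testing a closed hypothesis by its distance from the empirical law is classical [Hoeffding and Wolfowitz, 1958; see also Dembo and Peres, 1994, Genin and Kelly, 2017]. Zhu et al. [2019] use Sanov's theorem to show that kernel tests have optimal exponents. Lemma 3 is related to the constructions of Shah and Peters [2020] and Barber [2020].

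**Proof of Theorem 1.** (i) We have $\mathcal K_{\{i\},i}=\mathcal N$. So if $P\in\mathcal K_\pi$, all noise laws in Lemma 3 can be chosen in $\mathcal N$. The supremum is then over a subset of $\mathcal M_\pi$, and is at most $\alpha$.

(ii) Validity follows from $\mathcal M_\pi\subseteq\mathcal K_\pi$ and Lemma 4.

We use Sanov's theorem in the following form [Dembo and Zeitouni, 1998, Section 6.2]. The sublevel sets of $\mathrm{KL}(\cdot\|P)$ are weakly compact, and for every weakly closed set $F$,
$$\limsup_n\tfrac1n\log\mathbb P(\hat P_n\in F)\le-\inf_{Q\in F}\mathrm{KL}(Q\|P).$$
Since $\mathcal K_\pi$ is closed, a finite infimum $I$ is attained. As $P\notin\mathcal K_\pi$, we get $I>0$.

Let $F_r$ be the set of $Q$ with $\rho(Q_{S_k},\mathcal K_{S_k,\pi(k)})\le r$ for all $k$. These sets are closed, and by Lemma 2 they decrease to $\mathcal K_\pi$ as $r\downarrow0$. Compactness of the sublevel sets gives $\inf_{F_r}\mathrm{KL}(\cdot\|P)\uparrow I$. For fixed $r$ and large $n$, $\pi\in C_n$ implies $\hat P_n\in F_r$. Therefore
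$$\limsup_n\tfrac1n\log\mathbb P(\pi\in C_n)\le-I.$$

For the converse, take $Q\in\mathcal K_\pi$ with $D=\mathrm{KL}(Q\|P)<\infty$. Then $Q$ has a density, so (i) gives $\mathbb E_Q(1-\psi_n)\ge1-\alpha$ for every valid test. Let $B_n$ be the event $\log(dQ^n/dP^n)\le n(D+\varepsilon)$. By the law of large numbers $Q^n(B_n)\to1$, so
$$\mathbb E_P(1-\psi_n)\ge e^{-n(D+\varepsilon)}\,\mathbb E_Q[(1-\psi_n)1_{B_n}]\ge e^{-n(D+\varepsilon)}(1-\alpha-o(1)).$$
Let $\varepsilon\downarrow0$ and take the infimum over $Q$. The resulting bound also applies to our own test, which proves the limit. □

**Proof of Theorem 2.** (i) Let $\pi$ be causal and $i=\pi(k)$. Neither the parents of $i$ nor its predecessors in $\pi$ are descendants of $i$. They are therefore functions of noise variables other than $N_i$. Taking $G=g_i(\mathbf{PA}_i)$ shows $P_{S_k}\in\mathcal K_{S_k,i}$.

On $A_n$, every causal order thus belongs to $C_n$. If $i$ precedes $j$ in all orders of $C_n$, it does so in all causal orders, and so it is an ancestor of $j$. Lemma 4 finishes this part.

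(ii) Let $\pi$ be an order that is not causal. We show in three steps that $P\notin\mathcal K_\pi$.

1. *Choice of an edge.* Let $k$ be the largest index such that $i=\pi(k)$ has a child that precedes it in $\pi$. By maximality, no node outside $S_k$ has a child in $S_k$. Hence $S_k$ contains all ancestors of its members.

   Among the children of $i$ in $S_k$, let $j$ be the first in some fixed causal order. A longer directed path from $i$ to $j$ would begin with a child of $i$ that is an ancestor of $j$. That child would lie in $S_k$ and come before $j$, which is impossible. So the edge $i\to j$ is the only directed path from $i$ to $j$.

2. *Conditioning.* The set $W$ of Definition 4 lies in $S_k$ and contains no descendant of $i$. Hence $X_W\perp\!\!\!\perp(N_i,N_j)$. For almost every $w$, the conditional law of $(X_i-f_i(w),X_j)$ given $X_W=w$ is therefore the law of
$$\big(N_i,\ \varphi_w(N_i)+N_j\big).\tag{2}$$

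3. *Contradiction.* Suppose $P\in\mathcal K_\pi$. Then $i$ has a private noise $\nu\in\mathcal N$ in $P_{S_k}$. So we can realize $X_i=G+N'$ with $N'\sim\nu$ independent of $(G,X_j,X_W)$. Given $X_W=w$, the variable $N'$ still has law $\nu$ and is still independent of $(G,X_j)$.

   Conditional laws are unique almost everywhere. Thus $\nu$ is a private noise of the first coordinate of (2) for almost every $w$. Because of the floor, $\nu$ is not a point mass. This contradicts rigidity.

By Lemma 2, and since there are finitely many orders,
$$\Delta:=\min_{\pi\text{ not causal}}\ \max_k\ \rho\big(P_{S_k},\mathcal K_{S_k,\pi(k)}\big)>0.\tag{3}$$
If $A_n$ holds and $2r_n<\Delta$, then $C_n$ contains all causal orders and no others. By Lemma 4 this is almost surely the case for all large $n$. □

**Proof of Theorem 3.** Part (i) follows from Lemma 4 as above.

For (ii), Lemma 4 shows that, almost surely, an order $\pi$ can belong to infinitely many $C_n^{\mathcal F}$ only under the following condition. For each $k\geq2$, $P_{S_k}$ is the weak limit of the laws of some
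$$(Z_m,\ f_m(Z_m)+N_m),\qquad f_m\in\mathcal F,\quad N_m\perp\!\!\!\perp Z_m .$$
Move a constant into $f_m$ so that $N_m$ has median $0$. By Lemma 2 and tameness, we may pass to a subsequence along which $(Z_m,N_m)$ converges in law to an independent pair $(Z,N)$ and $f_m$ has a limit $f$.

Since $Z$ has a density, it almost surely avoids the exceptional set in the definition of tameness. The extended continuous mapping theorem gives
$$(Z_m,f_m(Z_m)+N_m)\to(Z,f(Z)+N)$$
in law on $\mathbb R^{k-1}\times[-\infty,\infty]$. The limit is $P_{S_k}$, so $f(Z)$ is almost surely finite.

Under $P$, the residual $X_{\pi(k)}-f(X_{S_{k-1}})$ is therefore independent of $X_{S_{k-1}}$, and hence of all earlier residuals. This holds for every $k$, which gives the required ANM. □

## 4 Algorithm

The set (1) can be found without listing all orders. Each test asks whether $i$ can be the last variable of a set $S$. The search thus has the same shape as the removal of sinks in Mooij et al. [2009] and Peters et al. [2011], but it involves no regression.

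**Algorithm 1** Certifying ancestor relations

1. **input** $n$ observations, a noise class $\mathcal N$, a level $\alpha$
2. **for all** $S\subseteq\mathbf V$ and $i\in S$: allow the step $S\to S\setminus\{i\}$ if $\rho((\hat P_n)_S,\mathcal K_{S,i})\le r_n$
3. delete all steps that lie on no path of allowed steps from $\mathbf V$ to $\emptyset$
4. **if** no step remains, **output** "Assumption 1 is rejected" and stop
5. **for all** $i\ne j$: **output** "$i$ is an ancestor of $j$" if no remaining step removes $i$ from a set that contains $j$

There are $d2^{d-1}$ tests. For a rigid ANM, (3) shows that with probability at least $1-\alpha$ the output is complete as soon as $2r_n<\Delta$. This takes $O\big((d+\log(1/(\alpha\Delta)))/\Delta^2\big)$ observations. The algorithm does not need to know $\Delta$, and it may be rerun after every new observation without correction.

The distances need not be exact. If each is underestimated by at most $r_n$, the theorems remain true with the same proofs. For the class of laws $N(0,\sigma^2)*\mu$, the set $\mathcal K_{S,i}$ is convex, and the squared distance is the value of a convex quadratic problem over measures. We make no claim of computational efficiency.

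## 5 Examples

The following cases are consequences of the theorems. In each, $\mathcal N=\mathcal N_\delta$ with $\delta$ small enough that it contains the stated noise laws.

**Case 1: Weak effects are certified.** Let $X_1=N_1$ and $X_2=\varepsilon\sin X_1+N_2$ with Gaussian noise. For every $\varepsilon\neq0$, the algorithm eventually reports that $1$ is an ancestor of $2$.

**Case 2: Faithfulness is not needed.** Let $X_1=N_1$, $X_2=X_1+N_2$ and $X_3=X_1-X_2+N_3$ with uniform noise. The model is rigid by Lemma 1(iii). The algorithm certifies that $1$ is an ancestor of $3$, although $X_1\perp\!\!\!\perp X_3$.

**Case 3: A linear certificate can depend on assuming linearity.** Let $X_1=N_1$ and $X_2=X_1+N_2$, where each noise is the sum of independent uniform and Gaussian variables. The direction is decidable among linear non-Gaussian models. By Lemma 1(iii) and Theorem 1(i), it cannot be certified against nonlinear alternatives when $\delta$ is small.

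**Case 4: Confounding leads to silence.** Let $X_1=H+N_1$ and $X_2=H^2+N_2$, with $H$ hidden and all three inputs Gaussian. With probability at least $1-\alpha$, no relation is ever reported. Without $N_1$, the law would be that of a rigid ANM from $X_1$ to $X_2$. The floor separates the two explanations.

## 6 Conclusion and Future Work

With unrestricted mechanisms, a causal order can be refuted exactly when it demands private noise that is absent. Without a floor this never happens. With any floor it happens for every wrong order of a rigid ANM. In particular, all ancestor relations of nonlinear Gaussian models can be certified, with an error bound that also covers hidden confounding.

Three questions remain. (1) We prove validity under confounding, but power only without it. Which confounded models lie outside $\mathcal K_\pi$ for all wrong orders? (2) We certify ancestors and not direct edges. Edges may require stronger assumptions on the noise. (3) Proposition 2(ii) shows that the sample size can grow faster than any power of $1/\delta$. The exact dependence, and an efficient implementation, are open.

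## Appendix

We use three classical facts [see Lukacs, 1970].

- *Cramér:* every component of a Gaussian law is Gaussian or a point mass.
- *Marcinkiewicz:* if a characteristic function is the exponential of a polynomial, the law is Gaussian or a point mass.
- *Hadamard:* two nonzero entire functions of order at most $s$ with the same zeros, counted with multiplicity, differ by a factor $e^q$, where $q$ is a polynomial of degree at most $s$.

We write $\hat\lambda$ for the characteristic function of $\lambda$ and $\mathrm i$ for the imaginary unit. The main step towards Lemma 1 is the following statement, which needs no regularity of $\varphi$, $\mu$ or $\lambda$.

**Lemma 5** *In the setting of Definition 3, if $X$ has a Gaussian private noise, then $\varphi$ is affine.*

**Proof.** Realize $X=G+N'$ with $N'\sim N(0,\tau)$ independent of $(G,Y)$. Let $g$ be the density of $N'$, extended to $\mathbb C$. Then $X$ has the positive, bounded, continuous density $p(x)=\mathbb Eg(x-G)$.

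Choose $t_0>0$ with $|\hat\lambda|\ge1/2$ on $[0,t_0]$. For $t\in[0,t_0]$ define the entire function
$$H_t(z)=\hat\lambda(t)^{-1}\,\mathbb E\big[e^{\mathrm itY}g(z-G)\big].$$
Since $|g(x+\mathrm iy)|=g(x)e^{y^2/2\tau}$, we have
$$|H_t(x+\mathrm iy)|\le2p(x)e^{y^2/2\tau}.\tag{4}$$
In particular, $H_t$ has order at most $2$. Computing $\mathbb E[e^{\mathrm itY}1\{X\in A\}]$ from both representations of $(X,Y)$ gives
$$H_t(x)=p(x)e^{\mathrm it\varphi(x)}\quad\text{for almost every real }x.\tag{5}$$

*The phase is quadratic.* By (5) and the identity theorem, $H_{t/m}^m=H_tH_0^{m-1}$ on $\mathbb C$ for every $m\geq1$. At any point, the orders of vanishing of $H_t$ and $H_0$ thus differ by a multiple of every $m$, so they are equal.

Hadamard's theorem gives $H_t=H_0e^q$ with $\deg q\le2$. By (5), $q$ is purely imaginary on $\mathbb R$. Hence
$$H_t(z)=H_0(z)\,e^{\mathrm i(az^2+bz+c)}$$
with real $a,b,c$ depending on $t$.

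*The quadratic term vanishes.* The last factor has modulus $e^{-(2ax+b)y}$ at $z=x+\mathrm iy$. Moreover $|H_0(\bar z)|=|H_0(z)|$. Applying (4) at both $z$ and $\bar z$ gives
$$\log|H_0(x+\mathrm iy)|\le\log2+u(x)+\frac{y^2}{2\tau}-|2ax+b|\,|y|,\qquad u:=\log p.$$
The function $\log|H_0|$ is subharmonic and equals $u$ on $\mathbb R$. Average it over the unit circle around a real point $x$. With $\Theta$ uniform on $[0,2\pi]$, this gives
$$u(x)\le\mathbb E\,u(x+\cos\Theta)+C-\frac{4|a|}{\pi}|x|,$$
where $C$ does not depend on $x$. Let $T_k$ be a sum of $k$ independent copies of $\cos\Theta$. Then
$$\mathbb Eu(T_{k+1})-\mathbb Eu(T_k)\ge\frac{4|a|}{\pi}\mathbb E|T_k|-C.$$
All these expectations are finite, and $\mathbb E|T_k|\to\infty$. If $a\ne0$, it follows that $\mathbb Eu(T_k)\to\infty$. This is impossible because $u$ is bounded above. So $a=0$.

*Conclusion.* Take $t,t'\in(0,t_0]$ with irrational ratio. By (5) there are real constants $\beta,\gamma,\beta',\gamma'$ and integer-valued functions $k,k'$ such that, almost everywhere,
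$$\varphi(x)=\beta x+\gamma+2\pi k(x)/t=\beta'x+\gamma'+2\pi k'(x)/t'.$$
Outside a null set, $(\beta-\beta')x$ takes only countably many values, so $\beta=\beta'$. Then $k/t-k'/t'$ is constant. Since $t/t'$ is irrational, $k$ is constant. □

**Proof of Lemma 1.** Suppose $X=G+N'$ with $N'\perp\!\!\!\perp(G,Y)$ and $N'$ not constant.

(i) By Cramér's theorem $N'$ is Gaussian. Lemma 5 then shows that $\varphi$ is affine, a contradiction.

(ii) Indecomposability forces $G$ to be constant, so $X\perp\!\!\!\perp Y$. Hence $\mathbb E[e^{\mathrm itY}\mid X]=\hat\lambda(t)e^{\mathrm it\varphi(X)}$ is almost surely constant for each $t$. The characteristic function of $\varphi(X)$ therefore has modulus one near $0$. So $\varphi(X)$ is constant, a contradiction.

(iii) Choose $b$ with $\mathbb P(|G|\le b)\ge1/2$. By independence,
$$\mathbb P(|N'|>x+b)\le2\,\mathbb P(|X|>x).$$
So $N'$ is light-tailed, and by symmetry so is $G$. The function $M(z)=\mathbb Ee^{zN'}$ is thus entire and of finite order.

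Suppose $M(z_0)=0$. For all real $t$,
$$\hat\lambda(t)\,\mathbb E\big[e^{z_0X+\mathrm it\varphi(X)}\big]=\mathbb E\big[e^{z_0X+\mathrm itY}\big]=M(z_0)\,\mathbb E\big[e^{z_0G+\mathrm itY}\big]=0.$$
The function $\hat\lambda$ is entire, so its zeros are isolated. The complex measure $B\mapsto\mathbb E[e^{z_0X}1\{\varphi(X)\in B\}]$ therefore has Fourier transform zero, and it vanishes.

Now choose $B$ and $J$ as in the definition of localization, with $\varepsilon|\mathrm{Im}\,z_0|<1$. On $J$, the values $e^{z_0x}$ lie in an open half-plane bounded by a line through the origin. So the measure of $B$ is not zero, a contradiction.

Thus $M$ has no zeros. By the theorems of Hadamard and Marcinkiewicz, $N'$ is Gaussian, so $\mu$ has a Gaussian component. By Lemma 5, $\varphi(x)=\beta x+\gamma$ almost everywhere. We have $\beta\ne0$, because a constant cannot localize the non-constant $X$. Finally,
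$$Y-\beta X-\gamma=(Y-\beta G-\gamma)-\beta N'$$
has law $\lambda$ and is a sum of independent terms. So $\lambda$ has a Gaussian component too.

Conversely, let $\varphi$ be affine and let both laws have Gaussian components. Then the law of $(X,Y)$ has a bivariate Gaussian component with positive definite covariance $\Sigma$. For small $\tau>0$, the matrix $\Sigma-\tau e_1e_1^\top$ is still positive definite. Hence $N(0,\tau)$ is a private noise of $X$. □

**Proof of Lemma 2.** Given $\varepsilon<1/2$, choose $b$ such that $\mathbb P(|G_m+N_m|\le b)\ge1-\varepsilon$ for all $m$. By independence, $N_m$ has mass at least $1-\varepsilon$ in some closed interval of length $2b$. This interval contains the median $0$, so $\mathbb P(|N_m|\le2b)\ge1-\varepsilon$. Hence $(N_m)$ is tight, and then so is $(Z_m,G_m)$.

Now take a convergent sequence in $\mathcal K_{S,i}$. Since $\mathcal N$ is invariant under translation, we may center the private noises at their medians. Along a subsequence, $N_m$ and $(Z_m,G_m)$ converge jointly to independent limits. These realize the limit law, and the limit noise lies in $\mathcal N$ because $\mathcal N$ is closed. Marginalization is continuous, so $\mathcal K_\pi$ is closed as well. □

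**Proof of Lemma 3.** Let $\pi$ be the identity. For $k\ge2$, realize $Q_{S_k}$ as in Definition 2. Let $g_k(x_{<k},\cdot)$ be the conditional quantile function of $G$ given $X_{<k}=x_{<k}$. Then $Q$ is the law of the system
$$X_1\sim Q_{\{1\}},\qquad X_k=g_k(X_{<k},U_k)+N_k,$$
where the $U_k$ are uniform on $(0,1)$, $N_k\sim\nu_k$, and all inputs are independent.

Partition $\mathbb R$ into $m$ intervals of $Q_{\{1\}}$-mass $1/m$, and let $c(x_1)$ be the index of the interval containing $x_1$. For a table $u=(u_{k,c})\in(0,1)^{(d-1)m}$, let $R_u$ be the ANM with the stated noise laws and mechanisms
$$f_k(x_{<k})=g_k\big(x_{<k},u_{k,c(x_1)}\big).$$

Draw $u$ uniformly, and then draw $n$ observations from $R_u$. Condition on their first coordinates. If these lie in distinct intervals, different observations use disjoint, independent table entries. The conditional law of the sample is then the same as under $Q^n$. Two first coordinates share an interval with probability at most $n^2/m$. Hence
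$$\mathbb E_Q\psi_n\le\int\mathbb E_{R_u}\psi_n\,du+n^2/m.$$
Let $m\to\infty$. □

**Proof of Lemma 4.** The distance $\rho((\hat P_n)_S,P_S)$ is the norm of a centered average of $n$ i.i.d. unit vectors in a Hilbert space. Its mean is at most $n^{-1/2}$. The kernel is nonnegative, so changing one observation changes the distance by at most $\sqrt2/n$.

By McDiarmid's inequality, the distance exceeds $n^{-1/2}+s$ with probability at most $e^{-ns^2}$. A union bound over $S$ gives the first claim. The others follow by summing over $n$ and from the Borel–Cantelli lemma. □

**Proof of Proposition 1.** The laws $P*N(0,\varepsilon\,\mathrm{Id})$ converge to $P$ in total variation, and each of their coordinates has private noise $N(0,\varepsilon)$. By Lemma 3, it therefore suffices to approximate, in total variation, every ANM $R$ with order $\pi$ and noise densities by models of the stated kind. Let $\pi$ be the identity.

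Let $R$ have mechanisms $f_k$ and noise laws $\nu_k$, and let $R'$ have $f_k'$ and $\nu_k'$. Coupling the coordinates one after another gives
$$\mathrm{TV}(R,R')\le\sum_k\Big(\mathrm{TV}(\nu_k,\nu_k')+\mathbb E_R\,\omega_k\big(f_k(X_{<k})-f_k'(X_{<k})\big)\Big),$$
where $\omega_k(h)$ is the total variation distance between $\nu_k$ and its shift by $h$. Since $\nu_k$ has a density, $\omega_k(h)\to0$ as $h\to0$.

By Parthasarathy et al. [1962], we can choose $\nu_k'$ indecomposable, with a density, and arbitrarily close to $\nu_k$. By the theorems of Lusin and Weierstrass, we can choose polynomials $f_k'$ arbitrarily close to $f_k$ in $R$-probability. After a small perturbation, each $f_k'$ depends on all its arguments.

In the complete graph, Definition 4 concerns only the edges $k-1\to k$. For almost every $w$, the corresponding $\varphi_w$ is a non-constant polynomial. So $R'$ is rigid by Lemma 1(ii). □

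**Proof of Proposition 2.** Let $L_\varepsilon$ be the Laplace law with characteristic function $(1+\varepsilon^2s^2)^{-1}$. Its mass outside any interval of length $\delta$ is at least $e^{-\delta/(2\varepsilon)}$. So $L_\varepsilon\in\mathcal N_\delta$ whenever $\delta\le\min(\varepsilon,1/2)$.

Let $p$ be the density of $P$. In both parts, $\partial_ip$ and $\partial_i^2p$ are integrable. Put
$$h=p-\varepsilon^2\partial_i^2p.$$
Taking Fourier transforms shows that $\int h=1$, and that convolving $h$ with $L_\varepsilon$ in coordinate $i$ gives $p$.

(i) The chain and product rules give $|\partial_i^2p|\le K'p$ for all $i$ and some $K'$. For $\varepsilon^2\le1/K'$, the function $h$ is a probability density. So $L_\varepsilon$ is a private noise of every coordinate, in $P$ and hence in its marginals. Apply Theorem 1(i).

(ii) Take $i=1$ and $\varepsilon=\delta\le1/2$. The ratio $T=\partial_1^2p/p$ is a polynomial and has all moments under $P$. Since $(s-1)^+\le|s|^m$,
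$$\eta:=\int h^-=\mathbb E_P(\delta^2T-1)^+\le\delta^{2m}\,\mathbb E_P|T|^m.$$
Let $Q$ be the convolution of the density $h^+/(1+\eta)$ with $L_\delta$ in the first coordinate. Then $\mathrm{TV}(P,Q)\le\eta$.

The second marginal of $Q$ is within $\eta$ of a fixed law with a density, so it lies in $\mathcal N_\delta$ for small $\delta$. Thus $Q\in\mathcal K_{(2,1)}$. Theorem 1(i) gives $\mathbb E_P\psi_n\le\mathbb E_Q\psi_n+n\eta\le\alpha+n\eta$. □

**Tameness of the classes in Section 2.4.**

*Monotone functions.* After passing to a subsequence and reflecting coordinates, all $f_m$ are nondecreasing in each argument. A diagonal argument gives a limit $F$ in $[-\infty,\infty]$ on $\mathbb Q^k$. Put
$$f^-(z)=\sup_{v<z}F(v),\qquad f^+(z)=\inf_{v>z}F(v),$$
with strict inequality in every coordinate. Both functions are semicontinuous. If $z_m\to z$, all limit points of $f_m(z_m)$ lie in $[f^-(z),f^+(z)]$.

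For $s>0$ we have $f^+(z)\le f^-(z+s\mathbf 1)$. On each line with direction $\mathbf 1$, the two functions therefore differ at only countably many points. By Fubini's theorem they agree almost everywhere.

*A given modulus of continuity.* Apply the Arzelà–Ascoli theorem to $f_m-f_m(0)$, and let $f_m(0)$ converge in $[-\infty,\infty]$.

*Piecewise polynomials.* Here each function is a polynomial of degree at most $D$ on each cell determined by the signs of $L$ polynomials of degree at most $D$, with $D$ and $L$ fixed.

Consider first one sequence of polynomials of degree at most $D$. Along a subsequence, either the coefficients converge, or their norm diverges while the normalized polynomials converge to some $v\ne0$. In the second case the sequence tends to $\pm\infty$ locally uniformly off the null set $\{v=0\}$.

Next, normalize those of the $L$ cell-defining polynomials that are nonzero, and pass to a subsequence along which all $L$ converge. Near almost every $z$, the sign pattern is then eventually constant. It remains to apply the previous paragraph to each of the $3^L$ patterns. □
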